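# Tight Limits of Convex Lifting for Training Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifting turns the training of a deep neural network (DNN) into a multi-convex problem, which block coordinate descent (BCD) attacks through a sequence of convex ones. We prove that in general no lifting can replace this sequence by a single well-conditioned convex risk minimization, whatever its variables, its loss, and its rule for decoding a predictor. The reason is that under label noise every convex risk can be minimized with logarithmically many adaptive looks at the labels. We exhibit noise-free ReLU networks of depth $N$ that two-block BCD on a Tikhonov regularized objective learns exactly in polynomial time, while a single convex problem needs complexity $N^{\Theta(\sqrt N)}$ to do noticeably better than guessing. More generally, $\Theta(N/k^2)$ convex problems of complexity $N^{\Theta(k)}$ are necessary and sufficient.

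## 1 Introduction

A feed-forward deep neural network (DNN) builds each layer of features out of the layers before it. This composition makes training non-convex, and a large literature tries to remove the non-convexity by lifting, that is, by adding variables.

Fully convex liftings exist [4, 25, 26], but the exact ones use infinitely or exponentially many variables, or intractable cones. Zhang and Brand [30] took a middle road. They freed the hidden activations, tied them to the weights by a Tikhonov penalty, and obtained an objective that is convex in each block of variables. Block coordinate descent (BCD) then trains the network through many convex sub-problems.

Is this alternation essential, or has the right lifting simply not been found? Known lower bounds do not say. Hardness results concern networks that gradient methods cannot learn either. Separations from kernel methods concern predictors that are linear in the trained parameters. A lifted method is more powerful than that, because it may factor, round, or otherwise decode its solution.

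We measure a convex problem by its *complexity* $M$, which is its Lipschitz constant times its diameter, divided by the required accuracy. Stochastic gradient descent (SGD) solves such a problem with about $M^2$ samples.

**Contributions:** In this paper,

1. We characterize convex learning under label noise. Every convex problem can be solved with $O(\log M)$ adaptive estimates of a mean (Thm. 1). Conversely, $J$ adaptive estimates can be folded into one convex problem at a cost exponential in $J$ (Thm. 2).
2. We give noise-free ReLU networks of depth $N$ and width $O(\log N)$ on which $N/(72k^2)$ convex problems of complexity $N^k$ cannot guarantee test error below $1/2-1/N$ (Thm. 3). The bound is unconditional, allows arbitrary decoding, and is tight up to constants (Thm. 4).
3. We prove that BCD learns the same networks exactly, in polynomial time and from any initialization (Thm. 5). Two blocks suffice. With one block per layer it solves only $N$ convex problems, which is optimal up to a constant factor.

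To our knowledge this is the first super-polynomial separation between general convex risk minimization and local descent on a non-convex risk.

The lower bound comes from the fact that a convex loss is convex for wrong labels as well as right ones. Under label noise, the true risk therefore has almost the same curvature as the risk with purely random labels. The latter can be computed without labels, and using it as a preconditioner gives linear convergence. So a convex problem contains only logarithmically many sequential steps of learning. In our networks the layers must be discovered in order, a few per step, and the deep ones remain invisible to the convex problem. In this sense *full convexity forces a vanishing signal*.

### 1.1 Related Work

**(1) Multi-Convex vs. Convex Lifting:** Auxiliary activations were used by Carreira-Perpiñán and Wang [7], and multi-convex formulations were developed in [30, 3, 19]. Geometrically decaying layer weights let an energy imitate a forward pass [28, 29]. We borrow such weights in Thms. 2 and 4. Thm. 3 shows that the resulting ill-conditioning is unavoidable when the whole training problem is convex.

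**(2) Linear Predictors vs. Arbitrary Decoders:** Gradient descent on neural networks provably outperforms kernel methods [2, 10, 22]. Limits of convex losses and penalties for linear models appear in [20, 8]. These results fix the form of the predictor, and ours do not. Abbe *et al.* [1] introduced staircase functions and proved that layerwise coordinate descent learns them. Parities made learnable by a weak hint appear in [10, 22]. Our networks combine these two ideas, and Thm. 5 is in the spirit of [1].

**(3) Statistical Queries vs. Convex Problems:** The closest work is by Feldman, Perkins and Vempala [12] and Feldman, Guzmán and Vempala [11], whose model of a convex formulation we adopt. They solve convex problems with statistical queries [18], and so rule out convex formulations of tasks that are hard for such queries. That argument cannot apply to a task that noisy gradient descent or BCD solves. We bound the *adaptivity* of the queries instead. Adaptive queries were separated from non-adaptive ones in [17], and convex learning can need more than one round [9].

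Our basic inequality, Lemma 3, is an inexact, nonsmooth form of the linear rate under relative smoothness [21]. Preconditioning one risk by a similar risk is known from distributed optimization [27, 13]. What is new is the choice of the random-label risk as preconditioner, and its use to prove lower bounds.

## 2 Convex and Multi-Convex Lifting for Deep Learning

### 2.1 Problem Setup

**Key Notations:** A sample $z=(\mathbf x,y)$ has label $y\in\{\pm1\}$ and ranges over a finite set $Z$. The data distribution is $\mathcal D$. The distribution $\mathcal U$ has the same inputs and an independent, uniformly random label. The density of $\mathcal D$ with respect to $\mathcal U$ is $\rho(z)=1+y\,\mathbb E_{\mathcal D}[y\mid\mathbf x]$. We write $\mathcal H$ for a real Hilbert space and $[N]=\{1,\dots,N\}$.

**Network Architectures:** Let $N\ge256$ be a power of two. A teacher network is indexed by $s\in[N]^N$, where $s_n$ selects the input read by layer $n$. We write $s_{\le t}=(s_1,\dots,s_t)$. For an $N\times N$ sign matrix $x$ with rows $x_n$, put $\chi^s_0=1$ and
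$$
\chi_n^s(x)=\bigl|\chi^s_{n-1}(x)+x_{n,s_n}\bigr|-1=x_{1,s_1}\cdots x_{n,s_n}. \tag{1}
$$
An absolute value costs two ReLUs, so this is a width-two network with skip connections, of the multi-input type in [30].

The input $\mathbf x=(x,x^{(1)},\dots,x^{(c)})$ consists of independent uniform sign matrices, where $c=1+2\log_2N$. Put $g_{s,t}(x)=a\sum_{n=1}^t\chi_n^s(x)$ and $g_s=g_{s,N}$. The label is
$$
y=\operatorname{sign}\Bigl(g_s(x)+\sum_{i=1}^c2^{-i}\chi_N^s(x^{(i)})\Bigr). \tag{2}
$$
We take $a=N^{-2}$ unless stated otherwise. Prop. 1 and Lemma 4 allow any positive multiple of $N^{-2}$ up to $1/(2N)$. We denote the resulting noise-free distribution by $\mathcal D_s$.

**Proposition 1.** *Under $\mathcal D_s$, conditioning on the first matrix gives $\mathbb E[y\mid x]=g_s(x)$. Hence for $1\le t\le N$ and all $w_1,\dots,w_t\in\mathbb R^N$,*
$$
\mathbb E\Bigl[y\prod_{n\le t}\langle w_n,x_n\rangle\Bigr]=a\prod_{n\le t}w_{n,s_n}. \tag{3}
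$$

*Proof.* The sum over $i$ in Eq. 2 is uniform on the odd multiples of $2^{-c}$ in $(-1,1)$, and $g_s(x)$ is an even multiple. So the argument of the sign is never zero, and is positive with probability $(1+g_s(x))/2$. Eq. 3 follows from the orthonormality of monomials. ∎

### 2.2 Reinterpretation of Lifted Training

**Definition 1 (Convex Problem [11]).** A *convex problem* consists of a nonempty closed convex set $K\subset\mathcal H$ of diameter at most $R$, a loss $f(\theta;z)$ that is convex and $L$-Lipschitz in $\theta\in K$ for every $z$, and an accuracy $\eta>0$. Its *complexity* is $M=LR/\eta$. Its risk is $F(\theta)=\mathbb E_{\mathcal D}f(\theta;z)$. A *valid answer* is any $\theta\in K$ with $F(\theta)\le\inf_KF+\eta$.

**Definition 2 (Convex Learner).** A *$(T,M)$-learner* poses $T$ convex problems of complexity at most $M$, receives a valid answer to each, and outputs a classifier. Each problem, and the classifier, may depend arbitrarily on earlier answers, on private randomness, and on the input distribution. The learner has no other access to the labels.

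Projected SGD produces a valid answer with probability $1-\delta$ from $O(M^2\log(2/\delta))$ samples [23].

The model covers regularizers, kernels, and semidefinite or other conic variables. It covers per-sample auxiliary variables $u$, since $\min_u\tilde f(\theta,u;z)$ is convex when $\tilde f$ is jointly convex. It also covers the population form of lifted BCD. There the activations are functions of the sample and of earlier weights, and each weight update is one convex problem.

The model does not cover losses that couple several samples, constraints that depend on the label distribution, or solvers that exploit more accuracy than $\eta$.

The Euclidean geometry is no restriction in polynomial dimension.

**Proposition 2.** *Let $K\subset\mathbb R^d$ be compact and convex, let $f(\cdot;z):K\to[0,1]$ be convex but not necessarily Lipschitz, and let $\eta\le1$. There is a convex problem of complexity at most $8d/\eta^2$ whose valid answers all minimize $F$ within $\eta$.*

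*Proof.* Work in the affine hull of $K$. By John's theorem [15], choose coordinates in which $K$ contains the unit ball and lies in the ball of radius $d$. Let $K'=(1-\eta/2)K$. The $\eta/2$-neighborhood of $K'$ lies in $K$, so $f$ is $(2/\eta)$-Lipschitz on $K'$. Convexity gives $\inf_{K'}F\le\inf_KF+\eta/2$. Pose the problem on $K'$ with accuracy $\eta/2$. ∎

### 2.3 A Tikhonov Regularized Objective

Let each $w_n$ range over the probability simplex in $\mathbb R^N$. Put $p_n=\langle w_n,x_n\rangle\in[-1,1]$ and $\pi_n=p_1\cdots p_n$, with $\pi_0=1$. The student uses the product form of Eq. 1, so $\pi_n=\chi_n^s$ when every $w_n$ is the vertex $s_n$. Its plain loss is
$$
-y\sum_{n=1}^N\pi_n, \tag{4}
$$
which is affine in each $w_n$. Lifting the activations in the manner of [30], with $u_0=1$, gives
$$
\tilde f(w,u;z)=-y\sum_{n=1}^Nu_n+\frac\gamma2\sum_{n=1}^N(u_n-p_nu_{n-1})^2. \tag{5}
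$$

**Proposition 3.** *Eq. 5 is convex in $w$ for fixed $u$, and convex in $u$ for fixed $w$. Let $b_N=1$ and $b_n=1+p_{n+1}b_{n+1}$, so that $|b_n|\le N$. The minimizer over $u\in\mathbb R^N$ and the minimum are*
$$
u_n=p_nu_{n-1}+\frac{yb_n}{\gamma},\qquad \min_u\tilde f=-y\sum_n\pi_n-\frac1{2\gamma}\sum_nb_n^2. \tag{6}
$$

*Proof.* The residuals $r_n=u_n-p_nu_{n-1}$ are affine in each block. They parametrize $u$ bijectively, and $\sum_nu_n=\sum_n\pi_n+\sum_nb_nr_n$. Minimize each term $-yb_nr_n+\gamma r_n^2/2$. ∎

## 3 Block Coordinate Descent Algorithm

### 3.1 Training

Alg. 1 alternates between a Tikhonov problem for the activations and a least-squares problem for the weights. We have not optimized the exponents.

> **Algorithm 1: Two-block BCD**
>
> **Input:** any feasible $w^{(0)}$, with $\gamma=N^8$, $\eta=N^{-17}$, $T=N^{15}$.
>
> **For** $i=1,\dots,T$:
>
> 1. Define $u(z)=\arg\min_u\tilde f(w^{(i-1)},u;z)$ by Eq. 6.
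> 2. Let $w^{(i)}$ minimize $\mathbb E_{\mathcal D}\tilde f(w,u(z);z)$ within $\eta$.
>
> **Return** $w^{(T)}$.

We also analyze *layerwise BCD*. It starts anywhere and makes one sweep over $w_1,\dots,w_N$, minimizing the risk of Eq. 4 in each block within $a/(4N)$.

### 3.2 Testing

Let $\hat s_n$ index the largest entry of $w_n$, and predict with the ReLU network of Eqs. 1 and 2 for $\hat s$. If $w_{n,s_n}>1/2$ for every $n$, then $\hat s=s$ and the test error is zero.

## 4 Complexity and Convergence Analysis

### 4.1 Preliminaries

**Definition 3 (Mean Query).** A *mean query* with tolerance $\tau$ is a function $\phi:Z\to\mathcal H$ with $\|\phi\|\le1$. Its answer is any vector within $\tau$ of $\mathbb E_{\mathcal D}\phi$.

In dimension $d$, this can be implemented by one non-adaptive round of $d$ statistical queries with tolerance $\tau/\sqrt d$.

We extend each loss to $\mathcal H$ by $\inf_{\theta'\in K}\{f(\theta';z)+L\|\theta-\theta'\|\}$. The extension is convex and $L$-Lipschitz, so subgradients exist everywhere and have norm at most $L$. The next fact follows from weak compactness and the subdifferential sum rule [5].

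**Lemma 1 (Optimality).** *For $C>0$ and $\xi\in\mathcal H$, the function $C\,\mathbb E_{\mathcal U}f(\theta;z)-\langle\xi,\theta\rangle$ has a minimizer $\theta^+$ on $K$. There are subgradients $v^+(z)\in\partial f(\theta^+;z)$ with*
$$
\langle C\,\mathbb E_{\mathcal U}v^+-\xi,\ \theta^+-\theta\rangle\le0\qquad\forall\theta\in K.
$$

We fix a deterministic choice of $(\theta^+,v^+)$ for every instance. The second fact is the orthogonality argument of [6], applied to vectors.

**Lemma 2 (Orthogonality).** *Let $t\le t'$, and let $H_\sigma$, $\sigma\in[N]^{t'}$, be mutually orthogonal subspaces of $L^2(\mathcal U)$. Fix $s_{\le t}$ and draw the rest of $s$ uniformly. Suppose that $\psi_s\in H_{s_{\le t'}}$ with $|\psi_s|\le C$, and that $\phi:Z\to\mathcal H$ is fixed with $\|\phi\|\le L$. Then*
$$
\mathbb E_s\bigl\|\mathbb E_{\mathcal U}[\psi_s\phi]\bigr\|\le CL\,N^{-(t'-t)/2}.
$$

*Proof.* Let $\Pi_\sigma$ project each coordinate of $\phi$ onto $H_\sigma$. Then $\|\mathbb E_{\mathcal U}[\psi_s\phi]\|\le C\|\Pi_{s_{\le t'}}\phi\|_{L^2}$, and Bessel's inequality gives $\sum_\sigma\|\Pi_\sigma\phi\|_{L^2}^2\le L^2$. Average over the $N^{t'-t}$ possible prefixes and apply Cauchy–Schwarz. ∎

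### 4.2 Theoretical Results

**Lemma 3 (Contraction).** *Suppose that $\bar\rho:Z\to[0,\infty)$ satisfies $(1-\kappa)\bar\rho\le\rho\le\bar\rho$ for some $0<\kappa<1$. Take any $\theta_0,\dots,\theta_J\in K$ with $J\ge1$, and any $v_j(z)\in\partial f(\theta_j;z)$. Put*
$$
G_j=\mathbb E_{\mathcal U}\bigl[\bar\rho\,v_j-(\bar\rho-\rho)v_{j-1}\bigr],\qquad \epsilon_j=\sup_{\theta\in K}\langle G_j,\theta_j-\theta\rangle.
$$
*Then*
$$
F(\theta_J)-\min_KF\le2LR\,\kappa^J\,\mathbb E_{\mathcal U}\bar\rho+\sum_{j=1}^J\kappa^{J-j}\epsilon_j.
$$

*Proof.* Let $\theta^*$ minimize $F$. Suppressing $z$, define
$$
B_j=f(\theta^*)-f(\theta_j)-\langle v_j,\theta^*-\theta_j\rangle\in[0,2LR].
$$
By this definition, and by the subgradient inequality $f(\theta_j)\ge f(\theta_{j-1})+\langle v_{j-1},\theta_j-\theta_{j-1}\rangle$,
$$
\begin{aligned}
f(\theta_j)-f(\theta^*)+B_j&=\langle v_j,\theta_j-\theta^*\rangle,\\
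f(\theta^*)-f(\theta_j)&\le B_{j-1}-\langle v_{j-1},\theta_j-\theta^*\rangle.
\end{aligned}
$$
Multiply the first line by $\bar\rho$ and the second by $\bar\rho-\rho\in[0,\kappa\bar\rho]$. Add them and average over $\mathcal U$. With $S_j=\mathbb E_{\mathcal U}[\bar\rho B_j]$ we obtain
$$
F(\theta_j)-F(\theta^*)+S_j\le\kappa S_{j-1}+\epsilon_j.
$$
Both $F(\theta_j)-F(\theta^*)$ and $S_j$ are nonnegative, so unrolling the recursion proves the claim. ∎

**Theorem 1 (Convex Learning Is Shallow).** *Suppose that the input distribution is known, and that $|\mathbb E[y\mid\mathbf x]|\le\beta$ everywhere for a known $0<\beta<1$. Let $\kappa=2\beta/(1+\beta)$. A valid answer to any convex problem of complexity $M\ge1$ can be determined from*
$$
J=\left\lceil\frac{\log(8M)}{\log(1/\kappa)}\right\rceil
$$
*adaptive mean queries with values in $\mathcal H$ and tolerance $\tau=(1-\kappa)/(2M)$.*

*Proof.* Start from any $\theta_0\in K$ and subgradients $v_0$. At step $j$, query $v_{j-1}/L$ to obtain $\hat v_{j-1}$ within $\tau L$ of $\mathbb E_{\mathcal D}v_{j-1}$. Let $(\theta_j,v_j)$ be given by Lemma 1 with
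$$
C=1+\beta,\qquad \xi_j=(1+\beta)\mathbb E_{\mathcal U}v_{j-1}-\hat v_{j-1}.
$$
This needs no further access to the labels.

Apply Lemma 3 with $\bar\rho=1+\beta$. Here
$$
G_j=\bigl[(1+\beta)\mathbb E_{\mathcal U}v_j-\xi_j\bigr]+\bigl[\mathbb E_{\mathcal D}v_{j-1}-\hat v_{j-1}\bigr],
$$
so $\epsilon_j\le\tau LR$. The excess risk of $\theta_J$ is at most $LR\,(4\kappa^J+\tau/(1-\kappa))\le\eta$. ∎

The converse holds without any noise assumption.

**Theorem 2 (Shallow Learning Is Convex).** *Consider an algorithm that makes $J$ adaptive mean queries in $\mathbb R^d$ with tolerance $\tau\le1$, and let $0<\delta\le1/2$. There is a random convex problem of dimension $dJ$ and complexity $(dJ/(\tau\delta))^{O(J)}$ with the following property. For each $\mathcal D$, with probability at least $1-\delta$, rounding any valid answer gives admissible answers to all $J$ queries.*

*Proof.* Fix the algorithm's coins. Let $\phi_j(\alpha_{<j};z)$ be its $j$-th query after answers $\alpha_{<j}$, set to zero where undefined.

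Divide each of the $dJ$ coordinate axes into cells of width $\Delta=\tau/\sqrt d$, with independent uniform shifts. Let $[\cdot]$ round to cell centers. Define recursively
$$
\theta_j^*=\mathbb E_{\mathcal D}\,\phi_j([\theta^*_{<j}];z).
$$
Then $[\theta_1^*],\dots,[\theta_J^*]$ are admissible answers. Each $\theta_j^*$ is independent of the shifts in block $j$. So with probability at least $1-\delta$, every coordinate of $\theta^*$ is at least $2\nu$ from the cell boundaries, where $\nu=\delta\Delta/(4dJ)$.

For each coordinate take a smooth cutoff in $[0,1]$ that vanishes within $\nu/2$ of the boundaries and equals one at distance at least $\nu$. Let $\tilde\phi_j(\theta_{<j};z)$ be $\phi_j([\theta_{<j}];z)$ times the cutoffs of all coordinates of $\theta_{<j}$. Its first two derivatives have norm at most some $\Lambda\ge1$ with $\Lambda=O((dJ/\nu)^2)$. On the product of $J$ unit balls, let
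$$
f(\theta;z)=\sum_{j=1}^J\varepsilon^j\Bigl(\tfrac12\|\theta_j\|^2-\langle\theta_j,\tilde\phi_j(\theta_{<j};z)\rangle\Bigr),\qquad\varepsilon=\frac1{24\Lambda^2}.
$$
This loss is $1$-Lipschitz. Its second derivative in a direction $e$ is at least
$$
\sum_j\varepsilon^j\bigl(\|e_j\|^2-2\Lambda\|e_j\|\|e_{<j}\|-\Lambda\|e_{<j}\|^2\bigr)
\ge\sum_j\varepsilon^j\bigl(\tfrac12\|e_j\|^2-3\Lambda^2\|e_{<j}\|^2\bigr)
\ge\frac{\varepsilon^J}4\|e\|^2,
$$
because $\sum_j\varepsilon^j\|e_{<j}\|^2\le2\varepsilon\sum_j\varepsilon^j\|e_j\|^2$.

Near $\theta^*$ each $\tilde\phi_j$ is constant in $\theta$, so $\nabla F(\theta^*)=0$. With $\eta=\varepsilon^J\nu^2/8$, every valid answer lies within $\nu$ of $\theta^*$ and rounds to $[\theta^*]$. ∎

**Corollary 1.** *Consider learning tasks with a known input distribution and $|\mathbb E[y\mid\mathbf x]|\le\beta$ for a fixed $\beta<1$. Up to an arbitrarily small constant loss in success probability, the following are equivalent:*

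1. *The task is solved by one randomized convex problem of quasi-polynomial dimension and complexity.*
2. *The task is solved by polylogarithmically many adaptive mean queries of quasi-polynomial dimension and inverse tolerance.*

*Proof.* Combine Thms. 1 and 2. ∎

We now turn to the teacher networks. Their labels are noise-free, so Thm. 1 does not apply directly. However, the parities of the extra matrices in Eq. 2 act as noise until almost every layer is known. Write $F_s$ for the risk under $\mathcal D_s$.

**Lemma 4 (Deep Layers Are Invisible).** *Let $\beta=aN\le1/2$ and $\kappa=2\beta/(1+\beta)$. Let $t\ge0$ and $J,m\ge1$ be integers with $t+(J+1)m\le N$. Fix $s_{\le t}$ and a convex problem, and draw the rest of $s$ uniformly. There is a point $\hat\theta\in K$, depending only on $s_{\le t+Jm}$, with*
$$
\mathbb E_s\Bigl[F_s(\hat\theta)-\min_KF_s\Bigr]\le LR\bigl(3\kappa^J+24N^{-m/2}\bigr).
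$$

*Proof.* **1. The density.** The density $\rho_s$ takes the values $0$ and $2$. By Prop. 1, $\mathbb E_{\mathcal U}[\rho_s\mid x,y]=1+yg_s(x)$. Since $|g_s|\le\beta\le1/2$, we can write
$$
\rho_s=(1+\omega_s)(1+yg_s),\qquad-1\le\omega_s\le3,\qquad\mathbb E_{\mathcal U}[\omega_s\mid x,y]=0. \tag{7}
$$
Put $\bar\rho=(1+\beta)(1+\omega_s)$. Then $(1-\kappa)\bar\rho\le\rho_s\le\bar\rho$ and $\mathbb E_{\mathcal U}\bar\rho\le3/2$.

**2. Two orthogonal families.** For $\sigma\in[N]^{t'}$, let $H_\sigma$ consist of $\chi_{t'}^\sigma(x)$ times arbitrary functions of $y$ and the rows $x_n$ with $n>t'$. These spaces are mutually orthogonal, and $y(g_s-g_{s,t'})\in H_{s_{\le t'}}$.

For $s\in[N]^N$, let $H'_s$ be spanned by the products $\prod_{i\in I}\chi_N^s(x^{(i)})$ with $I\ne\emptyset$, times arbitrary functions of $(x,y)$. These spaces are also mutually orthogonal. The function $\omega_s$ depends on the extra matrices only through the bits $\chi_N^s(x^{(i)})$, and has conditional mean zero. Hence $\omega_s$ times any function of $(x,y)$ lies in $H'_s$.

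**3. The iteration.** Fix $\theta_0$ and $v_0$, and let $t_j=t+jm$. Obtain $(\theta_j,v_j)$ from Lemma 1 with
$$
C=1+\beta,\qquad \xi_j=\mathbb E_{\mathcal U}\bigl[(\beta-yg_{s,t_j})v_{j-1}\bigr].
$$
By induction, $(\theta_j,v_j)$ depends only on $s_{\le t_j}$. Set $\hat\theta=\theta_J$.

**4. The errors.** Since $\bar\rho-\rho_s=(1+\omega_s)(\beta-yg_s)$, the vector of Lemma 3 is
$$
\begin{aligned}
G_j={}&\bigl[(1+\beta)\mathbb E_{\mathcal U}v_j-\xi_j\bigr]+\mathbb E_{\mathcal U}\bigl[y(g_s-g_{s,t_j})v_{j-1}\bigr]\\
&+\mathbb E_{\mathcal U}\bigl[(1+\beta)\omega_sv_j\bigr]-\mathbb E_{\mathcal U}\bigl[\omega_s(\beta-yg_s)v_{j-1}\bigr].
\end{aligned}
$$
The first term has a nonpositive inner product with $\theta_j-\theta$, by Lemma 1. In the other three, the scalar factors are bounded by $1/2$, $9/2$ and $3$.

Apply Lemma 2 to the second term, conditioning on $s_{\le t_{j-1}}$ and using the spaces $H_\sigma$ with $t'=t_j$. Apply it to the last two, conditioning on $s_{\le t_j}$ and using the spaces $H'_s$. As $t_j-t_{j-1}=m$ and $N-t_j\ge m$, we get
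$$
\mathbb E_s\,\epsilon_j\le8LR\,N^{-m/2}.
$$
Finally $\kappa\le2/3$, so $\sum_j\kappa^{J-j}\le3$, and Lemma 3 completes the proof. ∎

**Theorem 3 (Lower Bound).** *Let $T,k\ge1$ be integers with $Tk^2\le N/72$. For every $(T,N^k)$-learner there is a rule for giving valid answers under which its expected test error on $\mathcal D_s$, for uniformly random $s$, is at least $1/2-1/N$.*

*Proof.* Fix the learner's coins, and let $m=J=2k+4\le6k$. Then $Tm^2\le N/2$ and $Tm^2+m\le N$. Since $a=N^{-2}$, we have $\kappa\le2/N\le N^{-1/2}$. The bound of Lemma 4 is therefore at most
$$
27LR\,N^{-m/2}. \tag{8}
$$

Consider the run in which every problem is answered by the point $\hat\theta$ of Lemma 4. By induction, problem $i$ depends only on the first $t=(i-1)m^2$ entries of $s$. Conditioning on those entries, Lemma 4 applies, and its answer depends only on the first $im^2$ entries.

By Eq. 8 and Markov's inequality, this answer is invalid with probability at most $27N^{k-m/2}=27N^{-2}$. So all $T$ answers are valid except with probability at most $3/(8N)$. Our rule follows this run until it meets an invalid answer, and gives exact minimizers from that point on.

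The classifier $h$ produced by the unmodified run depends only on $s_{\le N/2}$. For any such $h$ with $|h|\le1$, Eq. 7 and Lemma 2 with the spaces $H'_s$ give
$$
\mathbb E_s\mathbb E_{\mathcal D_s}[yh]
=\mathbb E_s\mathbb E_{\mathcal U}\bigl[g_sh+\omega_s(y+g_s)h\bigr]
\le\frac1N+5N^{-N/4}\le\frac5{4N}. \tag{9}
$$
Its expected error is thus at least $1/2-5/(8N)$. Subtracting $3/(8N)$ proves the theorem. ∎

The failure is not an artifact of adversarial answers. Exact minimizers fail too, as soon as the problem and its decoder are stable.

**Corollary 2.** *Suppose that each $F_s$ is $\mu$-strongly convex, with minimizer $\theta_s^*$. Suppose that the decoded predictor $h_\theta(\mathbf x)\in[-1,1]$ is $\Lambda$-Lipschitz in $\theta$. Then, with $m=\lfloor\sqrt{N/2}\rfloor$,*
$$
\mathbb E_s\mathbb E_{\mathcal D_s}\bigl[y\,h_{\theta_s^*}(\mathbf x)\bigr]\le\frac5{4N}+\Lambda\sqrt{\frac{54LR}{\mu}}\;N^{-m/4}.
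$$

*Proof.* Take $t=0$ and $J=m$ in Lemma 4. Eq. 8 and strong convexity give $\mathbb E_s\|\hat\theta-\theta_s^*\|^2\le54LR\,N^{-m/2}/\mu$. Apply Eq. 9 to $h_{\hat\theta}$ and use the Lipschitz bound. ∎

**Theorem 4 (Tightness).** *For every integer $1\le k\le N$ there is a $(\lceil N/k^2\rceil,N^{6k})$-learner that recovers every $s$ from any valid answers.*

*Proof.* Suppose that $s_{\le t}$ is known. We recover the next $k^2$ entries with one convex problem, splitting them into $k$ consecutive groups of $k$. If fewer entries remain, use fewer or shorter groups.

Let $\theta_j$ be a probability vector indexed by $\sigma\in[N]^k$. Let $P_j\in[-1,1]$ be the $\theta_j$-average of the monomials $\prod_{l=1}^kx_{t+(j-1)k+l,\,\sigma_l}$. It is linear in $\theta_j$. With $\varepsilon=N^{-5}$, take
$$
f(\theta;z)=\sum_{j=1}^k\varepsilon^{j-1}\Bigl(\frac a4P_j^2-y\,\chi_t^s(x)\,P_1\cdots P_j\Bigr).
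$$

The Hessian in $P$ has diagonal entries $\frac a2\varepsilon^{j-1}$. For $i<j$, its $(i,j)$ entry is at most $2\varepsilon^{j-1}$ in magnitude. Divide row and column $j$ by $\varepsilon^{(j-1)/2}$. The diagonal becomes $a/2$, and the off-diagonal magnitudes in each row sum to at most $8\sqrt\varepsilon\le a/2$. So $f$ is convex, by diagonal dominance.

Let $q_j$ be the mass that $\theta_j$ puts on the correct index, and let $\theta^*$ have every $q_j=1$. Eq. 3 and $\mathbb EP_j^2=\|\theta_j\|^2\ge q_j^2$ give
$$
F_s(\theta)-F_s(\theta^*)\ge\sum_j\varepsilon^{j-1}\Bigl(a(1-q_1\cdots q_j)-\frac a4(1-q_j^2)\Bigr)\ge\frac a2\sum_j\varepsilon^{j-1}(1-q_j).
$$
Accuracy $\eta=a\varepsilon^{k-1}/8$ therefore forces every $q_j\ge3/4$. Finally $L\le6N^{k/2}$ and $R\le\sqrt{2k}$, so $M\le48\sqrt{2k}\,N^{11k/2-3}\le N^{6k}$. ∎

Taking $T=1$ in Thm. 3 and $k=\lceil\sqrt N\rceil$ in Thm. 4 shows that the best single convex formulation has complexity $N^{\Theta(\sqrt N)}$. At any fixed polynomial complexity, $\Omega(N)$ convex problems are necessary. BCD attains this number.

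**Theorem 5 (Convergence of BCD).** *For every $s$, every initialization, and all valid answers to the sub-problems:*

1. *Layerwise BCD is an $(N,N^5)$-learner and recovers $s$.*
2. *Alg. 1 is an $(N^{15},N^{27})$-learner and recovers $s$.*

*With the sub-problems solved by SGD, both reach zero test error with high probability, using time and samples polynomial in $N$.*

*Proof.* Write $q_n=w_{n,s_n}$ and $Q_n=q_1\cdots q_n$, with $Q_0=1$. By Eq. 3, $\mathbb E[y\pi_n]=aQ_n$.

**1.** The risk of Eq. 4 is $-a\sum_nQ_n$. In block $n$ it is affine in $q_n$, with slope at most $-aQ_{n-1}$. A valid answer therefore has $Q_{n-1}(1-q_n)\le1/(4N)$. Telescoping gives $Q_N\ge3/4$, so every $q_n\ge3/4$. Each sub-problem has $L\le N^{3/2}$, $R=\sqrt2$ and $\eta=N^{-3}/4$, so $M\le N^5$.

**2.** Let $E(w)=aN+\mathbb E\min_u\tilde f(w,u;z)$ and $\zeta=1-Q_N$. By Eq. 6,
$$
a\zeta-\frac{N^3}{2\gamma}\le E(w)\le aN\zeta. \tag{10}
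$$
The activation step gives $|u_n-\pi_n|\le N^2/\gamma$, and hence $|u_n|\le2$.

Keep $u$ fixed, and move $w$ a fraction $\alpha\in[0,1]$ of the way to the teacher. Then $p_n$ changes by $\alpha e_n$, where $e_n=x_{n,s_n}-p_n$ and $|e_n|\le2$. Since $\gamma r_n=yb_n$, the risk of the weight step changes by exactly
$$
-\alpha\sum_n\mathbb E[yb_ne_nu_{n-1}]+\frac{\gamma\alpha^2}2\sum_n\mathbb E[e_n^2u_{n-1}^2].
$$
The second term is at most $8\gamma N\alpha^2$. Replacing $u_{n-1}$ by $\pi_{n-1}$ changes the first sum by at most $2N^4/\gamma$. By Eq. 3,
$$
\sum_n\mathbb E[yb_ne_n\pi_{n-1}]=a\sum_nQ_{n-1}(1-q_n)\sum_{t=n}^N\ \prod_{n<i\le t}q_i\ \ge\ a\zeta. \tag{11}
$$

The new iterate is within $\eta$ of the best weights for this $u$, and minimizing over $u$ again can only lower the objective. Using $a\zeta\ge E/N$ from Eq. 10, we obtain
$$
E(w^{(i)})\le\Bigl(1-\frac\alpha N\Bigr)E(w^{(i-1)})+\frac{2\alpha N^4}\gamma+8\gamma N\alpha^2+\eta.
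$$
Choose $\alpha=N^{-13}$ and unroll from $E(w^{(0)})\le1$:
$$
E(w^{(T)})\le e^{-N}+\frac{2N^5}\gamma+8\gamma N^2\alpha+\frac{N\eta}\alpha\le12N^{-3}.
$$
Eq. 10 now gives $\zeta\le13/N<1/2$, so every $q_n>1/2$. Each weight step has $L\le8\gamma N$ and $R\le\sqrt{2N}$, so $M\le N^{27}$. ∎

The left side of Eq. 11 is also the rate at which the risk of Eq. 4 decreases toward the teacher. That risk therefore has no stationary point other than the teacher. Thm. 3 thus holds for a task with an entirely benign non-convex formulation.

## 5 Conclusion

Under label noise, a well-conditioned convex problem performs only logarithmically many sequential steps of learning, and any few such steps can be made convex. For an explicit family of noise-free ReLU networks of depth $N$, this yields a tight trade-off between the number of convex problems and their complexity. One problem needs complexity $N^{\Theta(\sqrt N)}$, while polynomial complexity needs $\Theta(N)$ problems. Alternating between two convex blocks learns the networks in polynomial time, so the alternation in lifted training cannot in general be removed.

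We leave open whether saddle-point formulations, or losses that couple several samples, obey a similar limit.
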